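\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{mathptmx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\Om}{\Omega}
\newcommand{\iy}{\infty}
\newcommand{\AT}{\mathit{AT}}
\newcommand{\WT}{\mathit{WT}}

\begin{document}

\title[Strategic customers in heavy traffic]
{A short proof of the $\eps$-Nash equilibrium theorem for strategic customers in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A multiclass many-server queue in the Halfin-Whitt regime is studied, in which each
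arriving customer sees the queue length of his own class and then joins or leaves.
Atar and Saha proved that, on a finite horizon and with initial queues that vanish at
the diffusion scale, the threshold rule suggested by Reiman's snapshot principle is an
$\eps$-Nash equilibrium with probability tending to 1, under fixed priority and under
serve-the-longest-queue scheduling. We give a short proof that treats the two policies
at once. It consists of one estimate on the arrival and potential service processes,
followed by pathwise counting over time windows of length at most $n^{-1/4}$, where $n$
is the number of servers. It uses no Skorohod map, no diffusion limit for the state
processes, and no tightness of these processes.
\end{abstract}

\maketitle

\section{\textbf{Introduction}}\label{sec1}

The question of when a self-interested customer should join an observable queue goes back
to Naor \cite{naor}. In most of the ensuing literature, surveyed in \cite{hashav},
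customers compare expected costs. Atar and Saha \cite{AS} instead charge each customer
for the delay he actually experiences, in a multiclass queue with $n$ servers in the
Halfin-Whitt (HW) regime \cite{HW}. Their main theorem states that, with high
probability (w.h.p.), none of the customers arriving in a fixed time interval can gain
more than $\eps$ by unilaterally abandoning a certain threshold rule.
The purpose of this paper is to give a short, self-contained proof of that theorem.

The rule comes from {\it Reiman's snapshot principle} (RSP) \cite{rei-snap}, which
predicts that a customer's delay is the length of the queue he finds divided by the
arrival rate of his class. The work lies in showing that this prediction is accurate
for all customers simultaneously, and remains so when any one of them deviates.
This is done in \cite{AS} for two scheduling policies, {\it fixed priority} (FP) and
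{\it serve the longest queue} (SLQ), with initial queues of size $o(\sqrt n)$.
The policies are analyzed separately. For each, state space collapse and a fluid limit
are proved, and the dynamics are then expressed through a Skorohod map, in order to
show that the diffusion scaled processes are $C$-tight uniformly over deviations.
Under SLQ, a further localization is needed when several classes share the smallest
threshold, a case where first and second order data need not determine a diffusion
limit \cite{AS2}. We know of no other proof of the theorem.

Our starting point is that a customer waits only for a short time, during which all
servers are busy. It therefore suffices to understand short windows of time in which the
queue does not empty. Three observations do this, each up to an error $o(\sqrt n)$.
First, on such a window service completions balance arrivals. This needs only an
{\it upper} bound on the number of customers of each class, and holds for every
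non-idling policy and all decisions of the customers.
Second, FP and SLQ both refuse service to a class that holds less than a fixed share of
the total queue, and this keeps every class at its share.
Third, when a customer leaves by the rule, the total queue is at its
highest possible level, so it has not decreased since the window began. By the first
observation, hardly anyone can then have left during the window.
Hence each class enters service at its arrival rate, and RSP follows.

All of this is deterministic reasoning on a single event, defined by the
stochastic primitives, so uniformity over deviations requires no additional work.
Ties among thresholds play no role. The proof also applies to any
non-idling policy with the share property just described, stated precisely
as \eqref{share} below. It does not give the diffusion limits of
\cite[Propositions 3.3 and 4.3]{AS}, which are of separate interest.

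Several ingredients are borrowed. Describing a policy by target queue ratios is the
approach of Gurvich and Whitt \cite{GW}, who prove state space collapse for such
policies with infinite buffers. Proving collapse by going back to the start of an
excursion is a standard device, see Reiman \cite{rei-ssc} and
\cite[Lemmas 3.1 and 4.1]{AS}. The use of short time windows is in the spirit of
Bramson \cite{bram} and, for many servers, Dai and Tezcan \cite{DT}.
A priori bounds valid under all non-idling policies are familiar from
Atar, Mandelbaum and Reiman \cite{AMR}. Finally, the passage in Section \ref{sec5} from
the rate of entry into service to RSP, and from RSP to equilibrium, follows
\cite[Section 5]{AS} in outline. What is new is the direct route to that rate,
which replaces \cite[Sections 3 and 4]{AS}.

\medskip

Some notation will be used throughout. Let $a^+=\max(a,0)$ and $a\wedge b=\min(a,b)$.
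For $f:\R_+\to\R$, put $f[s,t]=f(t)-f(s)$ and
\[
w_T(f,\del)=\sup\{|f[s,t]|:0\le s\le t\le T,\ t-s\le\del\}.
\]
For processes indexed by the customer class, omitting the index means summing over it.
For example, $Q^n=\sum_iQ^n_i$.

Section \ref{sec2} describes the game and states the theorem. Section \ref{sec3}
contains the estimates that do not depend on the policy, and Section \ref{sec4} those
that do. RSP and the theorem are deduced in Section \ref{sec5}.

\section{\textbf{Model and Main Result}}\label{sec2}

The model and the game are those of \cite{AS}.
The $n$th system has $n$ identical servers and $N$ customer classes, each with its own
buffer. Class-$i$ arrivals are counted by $E^n_i(t)=A_i(\la^n_it)$, where $A_i$ is a renewal
process whose inter-renewal times are strictly positive, with mean 1 and finite variance.
The potential service process $S_i$ is a Poisson process of rate $\mu_i>0$.
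The HW assumptions are
\begin{equation}\label{hw}
\la^n_i=n\la_i+\sqrt n\hat\la_i+o(\sqrt n),\qquad \sum_{i=1}^N\rho_i=1,
\end{equation}
where $\la_i>0$, $\hat\la_i\in\R$ and $\rho_i=\la_i/\mu_i$.
Let $Q^n_i(t)$ and $\Psi^n_i(t)$ be the numbers of class-$i$ customers in the buffer and
in service, respectively. The initial state satisfies
\begin{equation}\label{init}
n^{-1/2}Q^n_i(0)\to0\ \text{in probability},\qquad
n^{-1/2}(\Psi^n_i(0)-n\rho_i)\ \text{converges in distribution}.
\end{equation}
The arrival processes, potential service processes and initial state are mutually
independent, and are called the {\it primitives}.

Each arriving customer either joins or leaves at once. Let $R^n_i$, $B^n_i$ and $D^n_i$
count the class-$i$ customers that, since time 0, have left upon arrival, entered
service, and completed service, respectively. These processes are right-continuous, and
\begin{equation}\label{bal}
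\begin{gathered}
Q^n_i=Q^n_i(0)+E^n_i-R^n_i-B^n_i,\qquad
\Psi^n_i=\Psi^n_i(0)+B^n_i-D^n_i,\\
D^n_i(t)=S_i\Big(\int_0^t\Psi^n_i(u)du\Big).
\end{gathered}
\end{equation}
All policies considered serve each class in order of arrival and without interruption,
and do not depend on future decisions of customers. They are also non-idling:
\begin{equation}\label{ni}
\Psi^n(t)\le n,\quad\text{with equality whenever } Q^n(t)>0.
\end{equation}
Under FP, $B^n_i$ can jump at time $t$ only if $Q^n_k(t)=0$ for all $k<i$.
Under SLQ, it can jump only if $Q^n_i(t-)=\max_kQ^n_k(t-)$, and ties are resolved by any
fixed rule.

The only further fact we need about the two policies is the following {\it share
property}. There are constants $p_1,\ldots,p_N\ge0$, with $\sum_ip_i=1$, such that for all $n$,
$i$ and $s\le t$, and whatever the customers decide,
\begin{equation}\label{share}
Q^n_i<p_iQ^n\ \text{throughout } [s,t]\quad\text{implies}\quad B^n_i[s,t]=0.
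\end{equation}
For FP, take $p_N=1$ and $p_i=0$ for $i<N$. The premise is then impossible for $i<N$,
and for $i=N$ it says that a customer of higher priority is waiting.
For SLQ, take $p_i=1/N$, since a queue shorter than the average is not a longest one.

We turn to the game. The $j$th customer of class $i$ to arrive after time 0 is labeled
$(i,j)$, and his arrival time is $\AT^n_{ij}$. If he joins, his waiting time is
\begin{equation}\label{wt}
\WT^n_{ij}=\inf\{v\ge0:B^n_i[a,a+v]\ge Q^n_i(a)\},\qquad a=\AT^n_{ij}.
\end{equation}
A {\it strategy} is a map $\Z_+\to\{0,1\}$, and a {\it profile} $\sig=\{\sig_{ij}\}$ assigns
a strategy to every customer. Under $\sig$, customer $(i,j)$ joins if and only if
$\sig_{ij}(Q^n_i(\AT^n_{ij}-))=1$. This determines the dynamics, by induction over the
arrival times. Fix a horizon $\bar T\in(0,\iy)$, constants $r_i>0$, and continuous,
strictly increasing functions $h_i:\R_+\to\R_+$ with $h_i(0)=0$. Writing $\sig^{ij}$ for the
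strategies of all customers other than $(i,j)$, the cost to $(i,j)$ is the random variable
\[
C^n_{ij}(\sig_{ij},\sig^{ij})=
\begin{cases}
r_i, & \text{if $\AT^n_{ij}\le\bar T$ and he leaves},\\
h_i(\sqrt n\,\WT^n_{ij}), & \text{if $\AT^n_{ij}\le\bar T$ and he joins},\\
0, & \text{if $\AT^n_{ij}>\bar T$}.
\end{cases}
\]
A sequence of profiles $\{\sig^n\}$ is an {\it $\eps$-Nash equilibrium w.h.p.} if there are
events $\hat\Om^n$, with $\PP(\hat\Om^n)\to1$, on which
\begin{equation}\label{nash}
C^n_{ij}(\sig^n_{ij},\sig^{n,ij})\le C^n_{ij}(\tau,\sig^{n,ij})+\eps
\quad\text{for all $(i,j)$ and all strategies $\tau$}.
\end{equation}

The profile of interest tells a class-$i$ customer who finds a queue of length $q$ to
join if and only if $h_i(q/(\sqrt n\la_i))\le r_i$. Equivalently,
\begin{equation}\label{rule}
\sig^n_{ij}(q)=1_{\{q\le\theta_i\sqrt n\}},\qquad
\theta_i=\la_i\sup\{x\ge0:h_i(x)\le r_i\}\in(0,\iy].
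\end{equation}

\begin{thm}\label{th1}
In the model above, let the policy be FP, SLQ, or any other policy satisfying
\eqref{share}. Then, for every $\eps>0$, the profiles \eqref{rule} form an
$\eps$-Nash equilibrium w.h.p.
\end{thm}

For FP and SLQ this is \cite[Theorem 2.1]{AS}.

\begin{rem}
{\it Thresholds may be infinite.}
If $\theta_i<\iy$ then $h_i(\theta_i/\la_i)=r_i$. The proof in \cite{AS} works with
$h_i^{-1}(r_i)$, and so with this case. The hypotheses also allow $h_i<r_i$ everywhere,
that is, $\theta_i=\iy$. The proof below covers both possibilities.
\end{rem}

\section{\textbf{Flow Balance}}\label{sec3}

We first isolate the only probabilistic step. Set $T=\bar T+1$, $\del_n=n^{-1/4}$ and
\[
\hat E^n_i(t)=\frac{E^n_i(t)-n\la_it}{\sqrt n},\qquad
\hat S^n_i(t)=\frac{S_i(nt)-n\mu_it}{\sqrt n}.
\]
The functional central limit theorem \cite[Section 17]{bill} states that, for a renewal
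process $A$ whose inter-renewal times are positive with mean $m$ and finite variance,
the process $t\mapsto c^{-1/2}(A(ct)-ct/m)$ converges in distribution, as $c\to\iy$, to a constant multiple
of a Brownian motion. By \eqref{hw}, $\hat E^n_i$ and $\hat S^n_i$ thus converge in distribution
to continuous processes. Since $\del_n\to0$, this and \eqref{init} show that
\[
\xi_n:=\sum_{i=1}^N\Big(w_T(\hat E^n_i,\del_n)+w_T(\hat S^n_i,\del_n)
+\frac{Q^n_i(0)}{\sqrt n}+\frac{|\Psi^n_i(0)-n\rho_i|}{n^{3/4}}\Big)\to0
\quad\text{in probability.}
\]
Choose constants $\eta_n\to0$ such that the events $\Om^n=\{\xi_n\le\eta_n\}$ satisfy
$\PP(\Om^n)\to1$. These events do not depend on the strategies played.

Adapting a term from \cite{AS}, we call a {\it scenario} the dynamics produced by a profile
that differs from \eqref{rule} for at most one customer. The remaining customers are
called {\it obedient}. {\it From here on we argue pathwise, at an arbitrary point of $\Om^n$
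and in an arbitrary scenario}, and drop the superscript $n$ from the processes.
The symbol $o(n^\alpha)$ denotes a quantity bounded in absolute value by $c_nn^\alpha$, where
$c_n\to0$ is deterministic and does not depend on the point of $\Om^n$, the scenario,
the customer or the times involved. The phrase ``for large $n$'' carries the same uniformity.

The processes $E_i$ and $D_i$ have unit jumps. By \eqref{bal} and \eqref{ni}, the jump of $B$
at time $t$ is at most that of $D$ if $Q(t-)>0$, and at most that of $E$ if $Q(t-)=0$.
Hence $B_i$, $Q_i$ and $Q$ are right-continuous step functions whose jumps have size
at most $N$. We will twice use the following fact about a right-continuous step function $f$
whose jumps have size at most $2N$:
\begin{equation}\label{exc}
\text{if $f(t)>0$, there is $s\le t$ such that $f>0$ on $[s,t]$ and $f(s)\le f(0)^++2N$.}
\end{equation}
Indeed, for the least $s$ such that $f>0$ on $[s,t]$, either $s=0$ or $f(s-)\le0$.

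A {\it window} is an interval $[s,t]\subset[0,T]$ with $t-s\le\del_n$. It is {\it busy} if $Q>0$
on $[s,t]$. As $0\le\Psi_i\le n$, the time change $t\mapsto n^{-1}\int_0^t\Psi_i(u)du$ maps
windows to windows. So, by the definition of $\Om^n$, on every window
\begin{equation}\label{loc}
E_i[s,t]=n\la_i(t-s)+o(\sqrt n),\qquad D_i[s,t]=\mu_i\int_s^t\Psi_i(u)du+o(\sqrt n).
\end{equation}
Subtracting, and using $\la_i=\mu_i\rho_i$,
\begin{equation}\label{net}
(E_i-D_i)[s,t]=\mu_i\int_s^t(n\rho_i-\Psi_i(u))du+o(\sqrt n).
\end{equation}
Any interval $[s,t]\subset[0,T]$ can be cut into at most $Tn^{1/4}+1$ windows, so
\eqref{net} holds for it as well, with error $o(n^{3/4})$.

\begin{lem}\label{lem1}
i. On $[0,T]$ one has $Q=o(n^{3/4})$.

ii. On every busy window, $Q[s,t]+R[s,t]=o(\sqrt n)$.
\end{lem}

\begin{proof}
i. Let $X_i=Q_i+\Psi_i-n\rho_i$ and $Z=\sum_iX_i^+$. If $Q>0$ then $Q=\sum_iX_i$ by
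\eqref{ni}. Thus $Q\le Z$ at all times. By \eqref{bal}, $X_i=X_i(0)+E_i-R_i-D_i$.

Suppose that $t\le T$ and $X_i(t)>0$, and take $s$ from \eqref{exc} with $f=X_i$.
Then $X_i(s)=o(n^{3/4})$, and $n\rho_i-\Psi_i<Q_i\le Z$ on $[s,t]$. By the version of \eqref{net}
for general intervals,
\[
X_i(t)\le X_i(s)+(E_i-D_i)[s,t]\le o(n^{3/4})+\mu_i\int_0^tZ(u)du.
\]
Summing over those $i$ for which $X_i(t)>0$ gives
$Z(t)\le o(n^{3/4})+(\sum_i\mu_i)\int_0^tZ(u)du$ for all $t\le T$.
By Gronwall's lemma, $Z=o(n^{3/4})$ on $[0,T]$, which proves (i).

ii. The $N$ numbers $\Psi_i-n\rho_i$ are each at most $Z$, and on a busy window they sum to
zero. There, consequently, $|\Psi_i-n\rho_i|\le NZ=o(n^{3/4})$. Since also $\Psi(s)=\Psi(t)=n$,
\eqref{bal} and \eqref{net} give
\[
Q[s,t]+R[s,t]=(E-D)[s,t]=\del_n\,o(n^{3/4})+o(\sqrt n)=o(\sqrt n).\qedhere
\]
\end{proof}

\section{\textbf{Fixed Priority and Serve the Longest Queue}}\label{sec4}

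The two policies are handled together, through \eqref{share}. That property is used
only in the next lemma, which asserts state space collapse.

\begin{lem}\label{lem2}
For every $i$, one has $Q_i=p_iQ+o(\sqrt n)$ on $[0,T]$.
\end{lem}

\begin{proof}
The functions $Y_i=p_iQ-Q_i$ sum to zero, so it is enough to bound each of them from
above by $o(\sqrt n)$. Suppose that $t\le T$ and $Y_i(t)>0$, and take $s$ from \eqref{exc} with
$f=Y_i$. Then $Y_i(s)=o(\sqrt n)$. On $[s,t]$ we have $Q>0$, and $B_i$ is constant by
\eqref{share}. Hence every window $[u,v]\subset[s,t]$ is busy and satisfies
$Q_i[u,v]=(E_i-R_i)[u,v]\ge0$. Using $0\le p_i\le1$, and then Lemma \ref{lem1}(ii) and \eqref{loc},
\[
Y_i[u,v]\le p_i(Q-Q_i)[u,v]\le p_i(Q+R-E_i)[u,v]
=p_i\big(o(\sqrt n)-n\la_i(v-u)\big).
\]
The right side is always at most $o(\sqrt n)$. For large $n$ it is nonpositive when
$v-u=\del_n$, because $n\del_n=n^{3/4}$. Cutting $[s,t]$ into windows of length $\del_n$ and
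at most one shorter window, we obtain $Y_i(t)\le Y_i(s)+o(\sqrt n)=o(\sqrt n)$.
\end{proof}

Next we bring in the thresholds. If $\theta_k<\iy$ then, for large $n$,
\begin{equation}\label{cap}
Q_k(t)\le\theta_k\sqrt n+2,\qquad t\ge0.
\end{equation}
Indeed, $Q_k\le\theta_k\sqrt n+1$ at time 0 and at every time when an obedient class-$k$
customer joins, and at most one other customer ever joins.

\begin{lem}\label{lem3}
On every busy window, $B_i[s,t]=n\la_i(t-s)+o(\sqrt n)$ for every $i$.
\end{lem}

\begin{proof}
We claim that $R[s,t]=o(\sqrt n)$. If no obedient customer leaves upon arrival during $(s,t]$, then
$R[s,t]\le1$. Otherwise, let $u$ be the last time in $(s,t]$ at which one does, and let $k$ be
his class. Then $\theta_k<\iy$ and $Q_k(u-)>\theta_k\sqrt n$, so $Q_k(u)\ge\theta_k\sqrt n-N$.
Since $\theta_k>0$, Lemma \ref{lem2} forces $p_k>0$ for large $n$. Moreover,
$Q_k[s,u]\ge-N-2$ by \eqref{cap}. Applying Lemma \ref{lem1}(ii) on $[s,u]$, and then Lemma \ref{lem2},
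\[
0\le R[s,u]=-Q[s,u]+o(\sqrt n)=-p_k^{-1}Q_k[s,u]+o(\sqrt n)\le o(\sqrt n).
\]
As $R[u,t]\le1$, the claim follows.

Now Lemma \ref{lem1}(ii) gives $Q[s,t]=o(\sqrt n)$, and so $Q_i[s,t]=o(\sqrt n)$ by Lemma
\ref{lem2}. Finally, by \eqref{bal} and \eqref{loc},
\[
B_i[s,t]=E_i[s,t]-R_i[s,t]-Q_i[s,t]=n\la_i(t-s)+o(\sqrt n).\qedhere
\]
\end{proof}

\section{\textbf{The Snapshot Principle and Proof of the Theorem}}\label{sec5}

RSP is obtained by applying Lemma \ref{lem3} to the period that a customer spends in his buffer.

\begin{prop}\label{snap}
On $\Om^n$, in every scenario, every customer $(i,j)$ who arrives by time $\bar T$ and joins satisfies
\[
\sqrt n\,\WT_{ij}=\frac{Q_i(\AT_{ij}-)}{\sqrt n\la_i}+o(1).
\]
\end{prop}

\begin{proof}
Let $a=\AT_{ij}$. Since $|Q_i(a)-Q_i(a-)|\le N$, it suffices to show that
$n\la_i\WT_{ij}=Q_i(a)+o(\sqrt n)$. If $Q_i(a)=0$ then $\WT_{ij}=0$ and we are done.
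Otherwise $v:=\WT_{ij}\wedge\del_n$ is positive, and $a+v\le T$. For $t\in[a,a+v)$, \eqref{wt} gives
$B_i[a,t]<Q_i(a)$, whence $Q_i(t)>0$. Thus $[a,t]$ is a busy window for each such $t$.
Letting $t\uparrow a+v$ in Lemma \ref{lem3},
\begin{equation}\label{last}
B_i((a+v)-)-B_i(a)=n\la_iv+o(\sqrt n).
\end{equation}
The left side is at most $Q_i(a)$, which is $o(n^{3/4})$ by Lemma \ref{lem1}(i). Because
$n\del_n=n^{3/4}$, it follows that for large $n$ we have $v<\del_n$, and so $v=\WT_{ij}$.
Then $B_i[a,a+v]\ge Q_i(a)$ by right-continuity, and the left side of \eqref{last} lies between
$Q_i(a)-N$ and $Q_i(a)$. This proves the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Work on $\Om^n$, and fix a customer $(i,j)$ and a strategy $\tau$. We may assume that
$\AT_{ij}\le\bar T$, for otherwise both costs in \eqref{nash} vanish. The profiles $\sig^n$ and
$(\tau,\sig^{n,ij})$ produce two scenarios that agree before time $\AT_{ij}$, so the customer
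finds the same queue length $q$ in both. If $\tau(q)=\sig^n_{ij}(q)$, the scenarios agree at all
times and the two costs are equal. If not, he leaves in one scenario, at cost $r_i$, and joins
in the other, at cost $h_i(x)$, where by Proposition \ref{snap}
\[
x=\frac{q}{\sqrt n\la_i}+o(1).
\]

\noindent{\it Case 1: $q\le\theta_i\sqrt n$.} The rule tells him to join, and \eqref{nash} reads
$h_i(x)\le r_i+\eps$. If $\theta_i=\iy$, this holds because $h_i\le r_i$ everywhere.
If $\theta_i<\iy$, then $x\le\theta_i/\la_i+o(1)$, and it holds for large $n$ because $h_i$ is
increasing and continuous, with $h_i(\theta_i/\la_i)=r_i$.

\noindent{\it Case 2: $q>\theta_i\sqrt n$.} The rule tells him to leave, and \eqref{nash} reads
$r_i\le h_i(x)+\eps$. Here $\theta_i<\iy$ and $x\ge\theta_i/\la_i+o(1)$, so this holds for large $n$,
for the same reason.

The $o(1)$ term is uniform over $\Om^n$, $(i,j)$ and $\tau$. Hence there is a deterministic
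$n_0$ such that \eqref{nash} holds on $\Om^n$ for all $n\ge n_0$. Take $\hat\Om^n=\Om^n$ for
$n\ge n_0$ and $\hat\Om^n=\emptyset$ for $n<n_0$. Since $\PP(\Om^n)\to1$, the theorem is proved.
\end{proof}

\end{document}
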